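# A Sharp Momentum Threshold for Distributed Stochastic Non-Convex Optimization over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Push-ASGD, proposed by Chen, Hashemi and Vikalo, combines recursive momentum with push-sum gradient tracking to solve stochastic non-convex problems over time-varying directed networks. Its analysis requires the momentum parameter $\beta$ to exceed a multiple of the squared step size $\alpha^2$. We ask what happens when $\beta$ is smaller.

For small step sizes there is a sharp threshold at $\beta=\alpha^2L^2/(2n)$, where $L$ is the mean-squared smoothness constant and $n$ is the number of nodes. The threshold is the same on every network. With oracle variance $\bar\nu^2$, the worst-case steady-state squared gradient is asymptotic to $\beta\bar\nu^2/(2n)$ just above the threshold. Below it, the error jumps to order $\bar\nu^2/(n\beta)$, even on a convex quadratic.

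Under the usual scaling, a small change of constants therefore turns an error of order $T^{-2/3}$ after $T$ iterations into one of order $T^{2/3}$. The best tuning approaches the threshold, and we find its exact worst-case constant. Under the Polyak–Łojasiewicz (PL) condition with parameter $\mu$, a fixed schedule that is eventually on the stable side gives every node the error $(1+o(1))\bar\nu^2/(2\mu nT)$. No algorithm can improve this constant.

## 1 Introduction

Consider $n$ nodes that communicate over a sequence of directed graphs $\mathcal G(t)$ and jointly solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The function $f_i$ may be non-convex. Only node $i$ has access to it, through a stochastic first-order oracle.

Chen, Hashemi and Vikalo [1] introduced Push-ASGD for this problem. Each node keeps a recursive estimate of its gradient and renews a fraction $\beta$ of that estimate in every iteration. A smaller $\beta$ averages over more samples, so one would like $\beta$ to be as small as possible. The analysis in [1] requires $\beta\ge48\alpha^2L^2$. Under the PL condition it requires $\beta$ to be at least a network-dependent multiple of $\alpha L^2/\mu$.

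How small can $\beta$ really be, and does the answer depend on the network? We show that it is decided by the single ratio

$$\rho:=\frac{\alpha^2L^2}{2n\beta}.\tag{2}$$

The estimator reduces variance when $\rho<1$ and can amplify it when $\rho>1$.

**Table 1.** Requirements on the momentum parameter. In the last row $\eta\in(0,1)$ is arbitrary and $\alpha$ is sufficiently small.

| Analysis | Network | Requirement | Shown to be sharp |
|---|---|---|---|
| STORM [2] | single node | $\beta\ge28\alpha^2L^2$ | no |
| GT-HSGD [3] | static, doubly stochastic | $\beta=48\alpha^2L^2/n$ | no |
| Push-ASGD [1] | time-varying, directed | $\beta\ge48\alpha^2L^2$ | no |
| Push-ASGD, PL [1] | time-varying, directed | $\beta\gtrsim\alpha L^2/\mu$ | no |
| **This work** | time-varying, directed | $(1-\eta)\beta\ge\alpha^2L^2/(2n)$ | yes, including the constant |

### 1.1 Related work and significance

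Recursive momentum comes from STORM [2] and hybrid SGD [4], and it reduces to SARAH [5] when $\beta=0$. Its rate $T^{-2/3}$ for the squared gradient has the optimal order [6]. The rate $(nT)^{-2/3}$ was obtained for doubly stochastic networks in [3], and recently for a push–pull method over directed networks in [7]. These analyses give sufficient conditions on $\beta$. We know of no earlier result that locates the boundary or describes the behavior beyond it, even for $n=1$.

Under the PL condition, Xin, Khan and Kar [8] obtain an $O(1/(nT))$ rate for stochastic gradient tracking over doubly stochastic networks. Jiang et al. [9] prove a last-iterate bound $O(\bar\nu^2/(\mu T))$ for centralized STORM. The schedule $\beta_t\approx1/t$ used below is that of ROOT-SGD [10], which attains sharp leading constants for strongly convex objectives. A PL objective can have flat directions, and these cause the instability studied here.

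Our treatment of the network uses the weighted norms of [1, 11] and a small-gain argument in the spirit of [12]. The descent inequality is standard [13]. Our contributions are the following.

1. We prove that $\rho=1$ is a sharp threshold on every network (Theorems 1 and 2). The unstable example has identical quadratic objectives and dimension $O(\log(1/\beta))$.
2. We determine the exact worst-case constant of Push-ASGD under the best tuning with the scaling of [1] (Corollary 2.1). We also determine its exact steady-state constant under the PL condition (Corollary 2.2).
3. We show that Push-ASGD with decreasing parameters is asymptotically minimax among all algorithms under the PL condition, including the leading constant (Theorem 3). The schedule uses no knowledge of the objective, the noise or the network.

## 2 Preliminaries

**Assumption 1.** Each node draws i.i.d. samples $\xi$, independently of the other nodes. For all $x,x'$, we have $\mathbb E\nabla f_i(x,\xi)=\nabla f_i(x)$ and

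$$\sigma_i^2(x):=\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\nu_i^2,\qquad \mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x',\xi)\|^2\le L^2\|x-x'\|^2,$$

where $\frac1n\sum_i\nu_i^2\le\bar\nu^2$.

By Jensen's inequality, each $f_i$ is $L$-smooth.

**Assumption 2.** The infimum $f^*$ is finite. The common initial point satisfies $f(\bar x_0)-f^*\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(\bar x_0)\|^2\le H^2$.

**Assumption 3.** The graph sequence is deterministic, and every $\mathcal G(t)$ is strongly connected. The mixing matrix $W^{(t)}$ has entries $w_{ij}^{(t)}=1/(1+d_j^{\mathrm{out},t})$ if $i=j$ or $j$ sends to $i$, and zero otherwise. Here $d_j^{\mathrm{out},t}$ is the out-degree of $j$.

For an array $a=(a^1,\dots,a^n)$ of vectors, write $\bar a=\frac1n\sum_ia^i$ and $\|a\|_n^2=\frac1n\sum_i\|a^i\|^2$. The push-sum weights are $y_0=\mathbf 1$ and $y_{t+1}=W^{(t)}y_t$. They define the norms $|a|_t^2=\frac1n\sum_i\|a^i\|^2/y_t^i$.

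We fix $Y\ge1$ and $\delta\in(0,1)$ such that, for all $t$ and $i$,

$$y_t^i\ge1/Y,\qquad |W^{(t)}a|_{t+1}\le\delta|a|_t\quad\text{whenever }\bar a=0,\tag{3}$$

and we put $\chi=Y/(1-\delta)^2$. Appendix A shows that such constants exist and can be chosen to depend only on $n$.

A *worst case* is a supremum over dimensions, objectives and oracles. The network and the positive constants in the assumptions are held fixed.

## 3 The Push-ASGD Algorithm

We study the algorithm of [1] without changing its updates.

**Algorithm 1 (Push-ASGD).** Node $i$ sets $x_0^i=z_0^i=\bar x_0$ and $y_0^i=1$. It lets $g_0^i=v_0^i$ be the mean of $b$ stochastic gradients at $\bar x_0$. For $t\ge0$ it draws a fresh sample $\xi_t^i$ and computes

$$\begin{aligned}
x_{t+1}^i&=\sum_jw_{ij}^{(t)}(x_t^j-\alpha_tg_t^j),\qquad y_{t+1}^i=\sum_jw_{ij}^{(t)}y_t^j,\qquad z_{t+1}^i=x_{t+1}^i/y_{t+1}^i,\\
v_{t+1}^i&=\nabla f_i(z_{t+1}^i,\xi_t^i)+(1-\beta_t)\big(v_t^i-\nabla f_i(z_t^i,\xi_t^i)\big),\\
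g_{t+1}^i&=\sum_jw_{ij}^{(t)}(g_t^j+v_{t+1}^j-v_t^j).
\end{aligned}$$

Column stochasticity gives $\bar g_t=\bar v_t$ and $\bar x_{t+1}=\bar x_t-\alpha_t\bar v_t$. The point $z_{t+1}^i$ is determined before the samples of iteration $t$ are drawn.

Unless stated otherwise, $\alpha_t=\alpha$, $\beta_t=\beta\in(0,1)$ and $b=\lceil1/\beta\rceil$.

## 4 Convergence Analysis

The first theorem covers the stable side of the threshold.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta\in(0,1)$. If $\rho\le1-\eta$, $\beta\le1/(2n)$ and $\alpha L\chi\le\eta/200$, then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac\eta3\|\bar v_t\|^2\Big]\le\frac{2\Delta}{\alpha T}+\frac{(1+\eta)\bar\nu^2}{(2-\beta)n}\Big(\beta+\frac1T\Big)+\frac{180\chi^2H^2}{\eta T}.$$

The topology enters only through the cap on $\alpha$ and the last term. The next theorem shows that the condition on $\rho$ cannot be relaxed on any network.

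**Theorem 2.** *For every $\rho_0>1$ there are $c,C>0$, depending only on $\rho_0$, with the following property. Fix a network satisfying Assumption 3, and fix $\bar\nu>0$ and $0<\mu\le L/2$. Let $\alpha$ be sufficiently small, and let $\beta$ be any value with $\rho\ge\rho_0$.*

*Then there is a problem satisfying Assumption 1, in dimension at most $C\log(1/\beta)$, such that:*

1. *All $f_i$ equal the same quadratic, whose Hessian has eigenvalues $0$ and $\mu$. The initial point is a minimizer.*
2. *For each $t\ge C\beta^{-1}\log(1/\beta)$, with probability at least $1-\beta$, every node has $\|z_{t+1}^i-z_t^i\|\ge c\bar\nu/L$.*
3. *For each $T\ge C\beta^{-1}\log(1/\beta)$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\ge\frac{c\,\bar\nu^2}{n\beta}.$$

By item 2, the nodes take steps of constant length however small $\alpha$ is. The order in item 3 is the largest possible, by Lemma 4(c).

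We now apply both theorems to the scaling of $\alpha$ and $\beta$ used in [1, Corollary 1.1]. Under this scaling the initial batch costs $o(T)$ samples.

**Corollary 2.1.** *Fix $a,\rho>0$ and set $\alpha=aT^{-1/3}$ and $\beta=\alpha^2L^2/(2n\rho)$. Let $\mathcal R_T(a,\rho)$ be the worst case of $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2$. As $T\to\infty$,*

$$\mathcal R_T(a,\rho)=\begin{cases}\Theta(T^{-2/3}),&\rho<1,\\ \Theta(T^{2/3}),&\rho>1.\end{cases}$$

*Moreover,*

$$\inf_{a,\rho>0}\ \limsup_{T\to\infty}\ T^{2/3}\mathcal R_T(a,\rho)=3\Big(\frac{L\Delta\bar\nu}{2n}\Big)^{2/3}.$$

*The infimum is approached with $a^3=4n^2\Delta/(L^2\bar\nu^2)$ and $\rho\uparrow1$.*

We turn to the PL condition, which the quadratic in Theorem 2 satisfies.

**Assumption 4.** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

**Corollary 2.2.** *Fix $\rho>0$ and $\mu\le L/2$, and let $\alpha\to0$ with $\beta=\alpha^2L^2/(2n\rho)$. Under Assumptions 1–4, the worst case of $\limsup_T\frac1T\sum_{t<T}\mathbb E[f(\bar x_t)-f^*]$ is*

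$$(1+o(1))\frac{\beta\bar\nu^2}{4\mu n}\quad\text{if }\rho<1,\qquad\qquad\Theta\Big(\frac{\bar\nu^2}{\mu n\beta}\Big)\quad\text{if }\rho>1.$$

This steady-state error is a time average, whereas [1, Theorem 2] concerns the last iterate. The corollary suggests decreasing $\beta_t$ faster than $\alpha_t$ but more slowly than $\alpha_t^2$. Such a schedule is optimal for the last iterate.

**Theorem 3.** *Let Assumptions 1–4 hold with $\mu\le L$. Take $b=1$, $\beta_t=1/(t+2)$ and $\alpha_t=a(t+1)^{-2/3}$, where $a>0$ is arbitrary. Then every node satisfies*

$$\mathbb E[f(z_T^i)-f^*]\le\frac{\bar\nu^2}{2\mu nT}+O(T^{-4/3}).$$

*The implied constant depends only on $a,L,\mu,\bar\nu,\Delta,H$ and $n$.*

*Conversely, every algorithm that uses $n(T+1)$ samples, even a centralized one, has worst-case expected error at least $\bar\nu^2/(2\mu nT)-O(T^{-2})$.*

### 4.1 Sketch of the proof

Let $\zeta_i(x,\xi)=\nabla f_i(x,\xi)-\nabla f_i(x)$ be the oracle noise, and let $e_t^i=v_t^i-\nabla f_i(z_t^i)$ be the estimation error. Then

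$$e_{t+1}^i=(1-\beta_t)e_t^i+m_t^i,\qquad m_t^i:=\zeta_i(z_{t+1}^i,\xi_t^i)-(1-\beta_t)\zeta_i(z_t^i,\xi_t^i).\tag{4}$$

We also set $m_{-1}^i=e_0^i$.

In a direction where $f$ is flat, the error alone moves the iterate, by $-\alpha\bar e_t$. This motion can add $\alpha^2L^2\|\bar e_t\|^2/n$ to the squared error, while forgetting removes about $2\beta\|\bar e_t\|^2$. The ratio of the two amounts is $\rho$.

The upper bounds track six quantities:

1. the optimality gap $F_t=\mathbb E[f(\bar x_t)-f^*]$;
2. the squared gradient $G_t=\mathbb E\|\nabla f(\bar x_t)\|^2$;
3. the squared search direction $V_t=\mathbb E\|\bar v_t\|^2$;
4. the estimation error $E_t=\mathbb E\|e_t\|_n^2$;
5. the consensus error $D_t=\mathbb E\|z_t-\bar x_t\|_n^2$;
6. the displacement $Z_t=\mathbb E\|z_{t+1}-z_t\|_n^2$.

Lemmas 1–3 allow time-varying parameters with $\alpha_t$ non-increasing. Put $u_t=v_t-v_{t-1}$, where $v_{-1}=0$.

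**Lemma 1.** *For any sequence $(v_t)$ fed into the updates of $x,y,z,g$,*

$$\|z_t-\bar x_t\|_n\le Y\sum_{s<t}(t-s)\delta^{t-s-1}\alpha_s\|u_s\|_n.$$

The usual analysis splits $m_t^i$ into two terms and loses a factor of two. We keep the cross term, because it telescopes over time. Let $S_t=\frac1n\sum_i\mathbb E\sigma_i^2(z_t^i)$, so that $0\le S_t\le\bar\nu^2$.

**Lemma 2.** *We have $\mathbb E\|\bar e_t\|^2=E_t/n$, $E_0=S_0/b$, and*

$$E_{t+1}\le(1-\beta_t)^2E_t+\beta_tS_{t+1}-\beta_t(1-\beta_t)S_t+(1-\beta_t)L^2Z_t.$$

The next lemma links the remaining quantities.

**Lemma 3.** *For every $t\ge0$:*

- *(a)* $\sqrt{Z_t}\le\alpha_t\sqrt{V_t}+\sqrt{D_t}+\sqrt{D_{t+1}}$;
- *(b)* $(\mathbb E\|u_{t+1}\|_n^2)^{1/2}\le L\sqrt{Z_t}+\beta_t(\sqrt{E_t}+\bar\nu)$;
- *(c)* $F_{t+1}\le F_t-\frac{\alpha_t}2G_t-\frac{\alpha_t}2(1-\alpha_tL)V_t+\frac{\alpha_t}2\big(\sqrt{E_t/n}+L\sqrt{D_t}\big)^2$.

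For constant parameters we sum over time. Write $\mathsf G^2=\sum_{t<T}G_t$, and define $\mathsf V,\mathsf E,\mathsf Z$ in the same way. Also put

$$\mathsf D^2=\sum_{t\le T}D_t,\qquad\mathsf N^2=\frac{\bar\nu^2(1+\beta T)}{2-\beta},\qquad\varepsilon=\alpha L\chi.$$

Lemma 3 and Minkowski's inequality give

$$\mathsf Z\le\alpha\mathsf V+2\mathsf D,\qquad\mathsf G^2+(1-\alpha L)\mathsf V^2\le\frac{2\Delta}\alpha+\Big(\frac{\mathsf E}{\sqrt n}+L\mathsf D\Big)^2.\tag{5}$$

**Lemma 4.** *If $\beta\le1/(2n)$ and $\varepsilon\le1/200$, then for any value of $\rho$:*

- *(a)* $\mathsf E^2\le\mathsf N^2+L^2\mathsf Z^2/(2\beta)$;
- *(b)* $L\mathsf D\le\varepsilon\big(2H+4\alpha L\mathsf V+8\sqrt\beta\,\mathsf N\big)$;
- *(c)* $\mathsf G^2+\mathsf V^2/4\le2\Delta/\alpha+5\bar\nu^2T/(n\beta)+H^2$.

Up to network terms, (a) says that $\mathsf E^2/n\le\mathsf N^2/n+\rho\mathsf V^2$. When $\rho<1$, the last term is absorbed by the left side of the second inequality in (5). This gives Theorem 1.

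## 5 Worst-Case Examples

The lower bounds for Push-ASGD use a simple objective perturbed by a stationary Gaussian field. Split $x=(x^\flat,x^\sharp)\in\mathbb R^k\times\mathbb R^{d-k}$ into flat and curved coordinates. Let $\bar x_0=0$ and

$$f_i(x)=f(x)=\phi(x^\flat)+\frac\mu2\|x^\sharp\|^2.\tag{6}$$

Put $B=\mathrm{diag}(I_k,\frac12I_{d-k})$ and $\kappa=L'/\bar\nu$, where $L'<L$ will be chosen later. A sample is $f_i(x,\xi)=f(x)+\xi(x)$, where $\xi$ is a centered Gaussian field with covariance

$$\mathbb E[\xi(x)\xi(x')]=\frac{\bar\nu^2}{\kappa^2\,\mathrm{tr}B^2}\exp\Big(-\frac{\kappa^2}2\|B(x-x')\|^2\Big).\tag{7}$$

This field has smooth sample paths, so the oracle returns true gradients of sample functions. Define the increasing function

$$\psi(q)=\beta^2+2(1-\beta)(1-e^{-q/2}).$$

**Lemma 5.** *The oracle (7) has variance $\bar\nu^2$, and*

$$\mathbb E\|\nabla\xi(x)-\nabla\xi(x')\|^2\le(1+8/d)L'^2\|B(x-x')\|^2.$$

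*Given the past, $m_t^i$ is a centered Gaussian vector. With $q=\kappa^2\|B(z_{t+1}^i-z_t^i)\|^2$, its covariance $\Sigma$ satisfies*

$$\frac{\bar\nu^2\psi(q)}{\mathrm{tr}B^2}B^2\preceq\Sigma\preceq\frac{3\bar\nu^2\psi(q)}{\mathrm{tr}B^2}B^2.$$

Longer steps thus produce more noise. The next lemma shows that more noise produces longer steps with high probability.

**Lemma 6.** *Let $k\ge12$. Let $M$ be a finite sum of vectors in $\mathbb R^k$, each centered Gaussian given the past, with conditional covariances satisfying $\|\Sigma_l\|\le3\,\mathrm{tr}\Sigma_l/k$. For $\Lambda>0$ and $\gamma\in(0,1)$,*

$$\mathbb P\Big(\sum_l\mathrm{tr}\Sigma_l\ge\Lambda,\ \ \|M\|^2\le(1-\gamma)\Lambda\Big)\le2e^{-\gamma^2k/96}.$$

Finally, noise in the curved coordinates appears in the gradient.

**Lemma 7.** *Consider (6) with any oracle satisfying Assumption 1, and let $\alpha\mu\le1$. Suppose $\mathbb E\|m_s^{i,\sharp}\|^2\ge\sigma^2$ for all $i$ and all $t_1\le s<T$. For any positive integer $K\le T-t_1$,*

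$$\Big[\Big(\sum_{t<T}\mathbb E\|\mu\bar x_t^\sharp\|^2\Big)^{1/2}+L\mathsf D\Big]^2\ge(T-t_1-K)\frac{\sigma^2}{2n\beta}\Big(1-e^{-2\beta K}-\frac{4\beta}{\alpha\mu}\Big).$$

## 6 Conclusion

For small step sizes, Push-ASGD has a stability boundary at $\beta=\alpha^2L^2/(2n)$. The topology affects how small the step must be, but it does not move the boundary. The best non-convex tuning with the usual scaling approaches this boundary. Under the PL condition, a schedule that is eventually on the stable side attains the exact minimax constant. We have not determined the order of the error at $\rho=1$ or its leading constant for $\rho>1$.

## Appendix

### A. Proof of Lemma 1

We first justify (3). Positive entries of $W^{(t)}$ are at least $1/n$, and the diagonal is positive. By strong connectivity, the set reached from a given node gains a node in each round until it contains all nodes. A product of $n$ consecutive matrices therefore has all entries at least $n^{-n}$. Hence $y_t^i\ge n^{-n}$ for $t\ge n$, and the diagonal entries give the same bound for $t<n$. Also $\sum_iy_t^i=n$.

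By the Cauchy–Schwarz inequality,

$$\Big\|\sum_jw_{ij}^{(t)}a^j\Big\|^2\le y_{t+1}^i\sum_jw_{ij}^{(t)}\frac{\|a^j\|^2}{y_t^j}.$$

Dividing by $y_{t+1}^i$ and summing over $i$ gives $|W^{(t)}a|_{t+1}\le|a|_t$. Equality forces $a^j/y_t^j$ to agree across every edge, and hence to be constant. If $\bar a=0$, this means $a=0$.

There are finitely many possible matrices, and $y_t$ lies in a compact set of positive vectors. So (3) holds with some $\delta=\delta(n)<1$ for scalar arrays. It follows for vector arrays coordinate by coordinate.

Now let $\hat x_t^i=x_t^i-y_t^i\bar x_t$ and $\hat g_t^i=g_t^i-y_t^i\bar v_t$. These arrays have mean zero and satisfy

$$\hat x_{t+1}=W^{(t)}(\hat x_t-\alpha_t\hat g_t),\qquad\hat g_{t+1}=W^{(t)}(\hat g_t+u_{t+1}-y_t\bar u_{t+1}).$$

For any array $a$, we have $|a-y_t\bar a|_t^2=|a|_t^2-\|\bar a\|^2\le Y\|a\|_n^2$. Since $\hat x_0=0$, it follows that

$$|\hat g_r|_r\le\sqrt Y\sum_{s\le r}\delta^{r-s}\|u_s\|_n,\qquad|\hat x_t|_t\le\sum_{r<t}\delta^{t-1-r}\alpha_r|\hat g_r|_r.$$

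Substitute the first bound into the second and use $\alpha_r\le\alpha_s$. The lemma follows from $\|z_t-\bar x_t\|_n\le\sqrt Y|\hat x_t|_t$. ∎

### B. Proof of Lemma 2

Given the past, the vectors $m_t^1,\dots,m_t^n$ are centered and independent. So all the $m_s^i$, including those with $s=-1$, are mutually orthogonal in $L^2$. This gives $\mathbb E\|\bar e_t\|^2=E_t/n$ and

$$E_{t+1}=(1-\beta_t)^2E_t+\mathbb E\|m_t\|_n^2.\tag{8}$$

The initial batch gives $E_0=S_0/b$. Now apply the identity

$$\|p-(1-\beta)q\|^2=\beta\|p\|^2-\beta(1-\beta)\|q\|^2+(1-\beta)\|p-q\|^2$$

with $p=\zeta_i(z_{t+1}^i,\xi_t^i)$ and $q=\zeta_i(z_t^i,\xi_t^i)$. The conditional second moments of $p$ and $q$ are $\sigma_i^2(z_{t+1}^i)$ and $\sigma_i^2(z_t^i)$. That of $p-q$ is at most $L^2\|z_{t+1}^i-z_t^i\|^2$, because centering does not increase a second moment. ∎

### C. Proof of Lemma 3

Part (a) is the triangle inequality. Part (b) follows from

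$$u_{t+1}^i=\nabla f_i(z_{t+1}^i,\xi_t^i)-\nabla f_i(z_t^i,\xi_t^i)+\beta_t\big(\zeta_i(z_t^i,\xi_t^i)-e_t^i\big).$$

For (c), smoothness and polarization give

$$f(x-\alpha v)\le f(x)-\frac\alpha2\|\nabla f(x)\|^2-\frac\alpha2(1-\alpha L)\|v\|^2+\frac\alpha2\|v-\nabla f(x)\|^2.$$

Take $x=\bar x_t$ and $v=\bar v_t$. The vector

$$\bar v_t-\nabla f(\bar x_t)=\bar e_t+\frac1n\sum_i\big(\nabla f_i(z_t^i)-\nabla f_i(\bar x_t)\big)$$

has $L^2$ norm at most $\sqrt{E_t/n}+L\sqrt{D_t}$. ∎

### D. Proof of Lemma 4

(a) Summing Lemma 2 over $t<T$ gives

$$\beta(2-\beta)\mathsf E^2\le E_0+\beta(S_T-S_0)+\beta^2\sum_{t<T}S_t+(1-\beta)L^2\mathsf Z^2.$$

Use $E_0\le\beta S_0$, $S_t\le\bar\nu^2$ and $(1-\beta)/(2-\beta)\le1/2$.

(b) The kernel $Yl\delta^{l-1}$ in Lemma 1 sums to $\chi$ over $l\ge1$. Also $(\mathbb E\|u_0\|_n^2)^{1/2}\le H+\sqrt\beta\bar\nu$. Young's convolution inequality and Lemma 3(b) give

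$$\mathsf D\le\alpha\chi\big(H+\sqrt\beta\bar\nu+L\mathsf Z+\beta\mathsf E+\beta\bar\nu\sqrt T\big).$$

Both $\sqrt\beta\bar\nu$ and $\beta\bar\nu\sqrt T$ are at most $\sqrt{2\beta}\,\mathsf N$. By (a), $\beta\mathsf E\le\beta\mathsf N+L\mathsf Z$. Hence

$$L\mathsf D\le\varepsilon\big(H+2L\mathsf Z+4\sqrt\beta\,\mathsf N\big).$$

Insert $\mathsf Z\le\alpha\mathsf V+2\mathsf D$ and absorb the term $4\varepsilon L\mathsf D\le L\mathsf D/2$.

(c) Since $\mathbb E\|m_t\|_n^2\le(2-\beta)^2\bar\nu^2$, equation (8) gives $E_t\le2\bar\nu^2/\beta$ for all $t$. By (b) and $\alpha L\le\varepsilon\le1/200$,

$$2L^2\mathsf D^2\le H^2+\mathsf V^2/2+\beta\mathsf N^2.$$

Moreover, $\beta\mathsf N^2\le\beta\bar\nu^2T\le\bar\nu^2T/(n\beta)$. Bound the square in (5) by $2\mathsf E^2/n+2L^2\mathsf D^2$ and substitute these estimates. ∎

### E. Proof of Theorem 1

Put $\mathsf M^2=\mathsf N^2/n+\rho\mathsf V^2$. Lemma 4(a) and $\mathsf Z\le\alpha\mathsf V+2\mathsf D$ give

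$$\frac{\mathsf E}{\sqrt n}\le\mathsf M+\frac{2L\mathsf D}{\sqrt{2n\beta}}.$$

By Lemma 4(b), the Cauchy–Schwarz inequality and $\rho\le1$,

$$\frac{L\mathsf D}{\sqrt{2n\beta}}\le2\sqrt\rho\,\chi H+\varepsilon\Big(4\sqrt\rho\,\mathsf V+4\sqrt2\,\frac{\mathsf N}{\sqrt n}\Big)\le2\chi H+7\varepsilon\mathsf M.$$

Since $2n\beta\le1$, it follows that

$$\frac{\mathsf E}{\sqrt n}+L\mathsf D\le(1+21\varepsilon)\mathsf M+6\chi H.$$

Square this using $(p+q)^2\le(1+\eta/4)p^2+(1+4/\eta)q^2$. As $\varepsilon\le\eta/200$, inequality (5) becomes

$$\mathsf G^2+(1-\alpha L)\mathsf V^2\le\frac{2\Delta}\alpha+(1+0.53\eta)\Big(\frac{\mathsf N^2}n+\rho\mathsf V^2\Big)+\frac{180\chi^2H^2}\eta.$$

Finally, $1-\alpha L-(1+0.53\eta)\rho\ge0.47\eta-\eta/200\ge\eta/3$. Rearrange and divide by $T$. ∎

### F. Proof of Lemma 5

Let $q=\kappa^2\|B(x-x')\|^2$ and $h=\kappa B^2(x-x')$. Then $hh^\top\preceq qB^2$ and $\|h\|^2\le q$. Differentiating (7) gives

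$$\mathbb E[\nabla\xi(x)\nabla\xi(x')^\top]=\frac{\bar\nu^2}{\mathrm{tr}B^2}(B^2-hh^\top)e^{-q/2}.$$

At $x=x'$ the trace is $\bar\nu^2$. The covariance of $\nabla\xi(x')-(1-\beta)\nabla\xi(x)$ is therefore

$$\frac{\bar\nu^2}{\mathrm{tr}B^2}\Big(\psi(q)B^2+2(1-\beta)e^{-q/2}hh^\top\Big).$$

The bounds on $\Sigma$ follow from $qe^{-q/2}\le2(1-e^{-q/2})$. For $\beta=0$, the trace is at most $\bar\nu^2q(1+2/\mathrm{tr}B^2)$. Since $\mathrm{tr}B^2\ge d/4$, this gives the smoothness bound. ∎

### G. Proof of Lemma 6

We adapt the classical proof that Brownian motion is transient in high dimension. On an enlarged probability space, write each summand as $\Sigma_l^{1/2}$ times a Brownian increment over a unit interval. Then $M$ is the terminal value of a continuous martingale $(M_s)$.

Let $R_s=\|M_s\|^2$, and let $\Lambda_s$ be the trace of the quadratic variation of $(M_s)$. By Itô's formula, $N_s=R_s-\Lambda_s$ is a local martingale with

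$$d\langle N\rangle_s\le\frac{12}kR_s\,d\Lambda_s.$$

On the event in the lemma, one of two things happens.

*Case 1: $\Lambda_s$ reaches $\Lambda$ before $R_s$ reaches $(1-\gamma/2)\Lambda$.* At that time $N_s\le-\gamma\Lambda/2$ and $\langle N\rangle_s\le12\Lambda^2/k$. The exponential martingale inequality bounds the probability by $e^{-\gamma^2k/96}$.

*Case 2: $R_s$ reaches $(1-\gamma/2)\Lambda$ and later falls to $(1-\gamma)\Lambda$.* Let $p=k/12$. The drift of $R_s^{-p}$ is at most

$$pR_s^{-p-1}\Big(\frac{6(p+1)}k-1\Big)d\Lambda_s\le0.$$

Optional stopping bounds the probability by $\big(\frac{1-\gamma}{1-\gamma/2}\big)^p\le e^{-\gamma k/24}$. ∎

### H. Proof of Lemma 7

In the curved coordinates,

$$\bar x_{t+1}^\sharp=(1-\alpha\mu)\bar x_t^\sharp-\alpha(\bar e_t^\sharp+r_t),\qquad r_t=\mu(\bar z_t^\sharp-\bar x_t^\sharp).$$

So $-\mu\bar x^\sharp$ is the convolution of $\bar e^\sharp+r$ with a non-negative kernel of total mass one. Since $\mathbb E\|r_t\|^2\le L^2D_t$, the contribution of $r$ has norm at most $L\mathsf D$.

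By (4), the contribution of $\bar e^\sharp$ at time $t$ is $\sum_l\theta_l\bar m_{t-1-l}^\sharp$, where

$$\theta_l=\alpha\mu\sum_{j<l}(1-\alpha\mu)^{l-1-j}(1-\beta)^j\ge(1-\beta)^l\big(1-(1-\alpha\mu)^l\big).$$

For $t_1+K\le t<T$, orthogonality bounds its second moment below by $\frac{\sigma^2}n\sum_{l<K}\theta_l^2$. Furthermore,

$$\sum_{l<K}\theta_l^2\ge\sum_{l<K}\big((1-\beta)^{2l}-2(1-\alpha\mu)^l\big)\ge\frac{1-e^{-2\beta K}}{2\beta}-\frac2{\alpha\mu}.$$

Sum over these $t$ and apply Minkowski's inequality. ∎

### I. Proof of Theorem 2

Choose $\gamma\in(0,1/2)$ with $(1-\gamma)^7\rho_0\ge1+\gamma$. Use (6) and (7) with

$$\phi=0,\qquad L'^2=(1-\gamma)L^2,\qquad d=k+\lceil\gamma k\rceil,$$

where $k\ge8/\gamma$ is fixed below.

The second moment of a stochastic gradient difference is its squared mean plus its variance. So Lemma 5 and $\mu\le L/2$ give Assumption 1. The curved coordinates carry a fraction between $\gamma/5$ and $\gamma$ of $\mathrm{tr}B^2$. Since $\rho>1$, both $\beta$ and $\beta/\alpha$ tend to zero with $\alpha$, uniformly over the allowed $\beta$.

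**Step 1: the response of the network.** In the flat coordinates $v_t^i=e_t^i$. The algorithm is therefore a linear filter of the inputs $m_s^j$:

$$(z_{t+1}^i-z_t^i)^\flat=\sum_{s=-1}^{t-1}\sum_jc_{t,s}^{ij}\,m_s^{j,\flat},\tag{9}$$

with deterministic scalar coefficients.

To find them, feed in a single unit input at $(s,j)$ and put $l=t-s-1$. Then $v_t^j=(1-\beta)^l$ and $\bar v_t=(1-\beta)^l/n$. The increment $u_t^j$ equals $1$ for $l=0$, and has absolute value $\beta(1-\beta)^{l-1}$ for $l\ge1$. Once $1-\beta\ge\sqrt\delta$, Lemma 1 at times $t$ and $t+1$ gives

$$c_{t,s}^{ij}=-\frac\alpha n(1-\beta)^l\Big(1+O\big((l+1)\delta^{l/2}+\beta\big)\Big).$$

The implied constant depends only on $n,Y,\delta$.

Thus there is an $l_0$, independent of $\alpha$ and $\beta$, such that for small $\alpha$ the square of the last factor is at least $1-\gamma$ whenever $l\ge l_0$. Set $K=\lceil\beta^{-1}\log(1/\gamma)\rceil$. For small $\beta$,

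$$\sum_{l=l_0}^{K-1}(1-\beta)^{2l}\ge\frac{(1-\beta)^{2l_0}-\gamma^2}{2\beta}\ge\frac{1-\gamma}{2\beta}.$$

Consequently, for $t\ge K$,

$$\sum_{s=t-K}^{t-1}\sum_j(c_{t,s}^{ij})^2\ge(1-\gamma)^2\frac{\alpha^2}{2n\beta}.\tag{10}$$

**Step 2: growth of the steps.** Let $Q_t=\kappa^2\min_i\|(z_{t+1}^i-z_t^i)^\flat\|^2$ and fix $q\in[0,\gamma]$. Multiply (9) by $\kappa$ and order its terms by $(s,j)$. By Lemma 5, this sum satisfies the hypothesis of Lemma 6. This includes the initial inputs, which are isotropic Gaussian vectors in the flat coordinates.

On the event that $Q_s\ge q$ for all $t-K\le s<t$, Lemma 5 and (10) show that the total conditional variance of the sum is at least $(1-\gamma)^4\rho\,\psi(q)$. For $\beta\le\gamma$ we also have

$$\psi(q)\ge\beta^2+(1-\beta)q(1-q/4)\ge\beta^2+(1-\gamma)^2q.$$

By the choice of $\gamma$, it follows that $(1-\gamma)^5\rho\,\psi(q)\ge\beta^2+(1+\gamma)q$. Lemma 6 and a union bound over the nodes give

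$$\mathbb P\Big(\min_{t-K\le s<t}Q_s\ge q,\ \ Q_t<\beta^2+(1+\gamma)q\Big)\le2ne^{-\gamma^2k/96}.\tag{11}$$

Define $q_0=0$ and $q_{r+1}=\min\{\gamma,\beta^2+(1+\gamma)q_r\}$. Then $q_R=\gamma$ for some $R=O_\gamma(\log(1/\beta))$. Put $t_1=RK$ and fix $t\ge t_1$. For $0\le r\le R$, consider the statement

$$Q_s\ge q_r\quad\text{for all }s\in[t-(R-r)K,\ t].$$

It holds for $r=0$. Each passage from $r$ to $r+1$ uses at most $RK$ instances of (11). Hence

$$\mathbb P(Q_t<\gamma)\le2nR^2Ke^{-\gamma^2k/96}.$$

For small $\alpha$ we have $n\le1/\beta$, so the right side is at most $\beta$ for some $k=O_\gamma(\log(1/\beta))$. This proves item 2.

**Step 3: the gradient.** For $s\ge t_1$, Step 2 and Lemma 5 give

$$\mathbb E\|m_s^{i,\sharp}\|^2\ge\frac12\cdot\frac\gamma5\,\bar\nu^2\psi(\gamma)\ge\frac{\gamma^2\bar\nu^2}{40}.$$

For $T\ge4t_1$ and small $\alpha$, Lemma 7 yields

$$(\mathsf G+L\mathsf D)^2\ge\frac{\gamma^2}{320}\cdot\frac{\bar\nu^2T}{n\beta}.$$

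Parts (b) and (c) of Lemma 4 apply with $\Delta=H=0$. They give $L\mathsf D=O(\varepsilon)\,\bar\nu\sqrt{T/(n\beta)}$ with an absolute constant. Taking $\alpha$ small proves item 3. ∎

### J. Proof of Corollary 2.1

For $\rho>1$, the claim follows from Theorem 2 and Lemma 4(c), since $\beta^{-1}\log(1/\beta)=o(T)$.

For $\rho<1$, apply Theorem 1, let $T\to\infty$, and then let $\eta\to0$. This gives

$$\limsup_TT^{2/3}\mathcal R_T\le\frac{2\Delta}a+\frac{a^2L^2\bar\nu^2}{4n^2\rho}.\tag{12}$$

We show that for $\rho\le1$,

$$\liminf_TT^{2/3}\mathcal R_T\ge\frac{(1+\rho)\Delta}a+\frac{a^2L^2\bar\nu^2}{4n^2\rho}.\tag{13}$$

Fix $\gamma\in(0,1/2)$. Use (6) and (7) with $k=1$, $\mu=L/2$ and $L'^2=(1-2\gamma)L^2$. Define $p>0$ by $p^2=(1-\gamma)\Delta/(\alpha T)$. Let $\phi'=-p$ on $(-\infty,\alpha pT+1]$. Beyond that point, let $\phi'$ rise to zero with slope $L\sqrt{\gamma/2}$ and then stay at zero.

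The initial gap is $(1-\gamma)\Delta+o(1)$, and the initial gradient tends to zero. So Assumption 2 holds for large $T$. For $d\ge16/\gamma$, Lemma 5 shows that Assumption 1 holds even with $(1-\gamma)L^2$ in place of $L^2$.

Theorem 1 therefore applies to this problem, also when $\rho=1$, and gives $\mathsf V^2=O(T^{1/3})$. Lemma 4(b) then gives $L\mathsf D=o(1)$, uniformly in $d$.

For fixed $T$, the first coordinates of the iterates depend continuously on the inputs $m_s^{j,\flat}$, whose variances are $O(1/d)$. With zero inputs, $z_t^{i,\flat}=\alpha pt$ for all $i$ and $t\le T$. The first coordinates thus converge in probability to these values as $d\to\infty$. Choosing $d=d(T)$ large enough and using Lemma 5, we obtain, uniformly in $t<T$,

$$\mathbb E\,\phi'(\bar x_t^\flat)^2\ge(1-o(1))p^2,\qquad\mathbb E\|m_t^{i,\sharp}\|^2\ge(1-o(1))\big(\beta^2\bar\nu^2+L'^2\alpha^2p^2\big).$$

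Apply Lemma 7 with $t_1=0$ and $K=\lceil T^{5/6}\rceil$, and add the contribution of the first coordinate:

$$\mathcal R_T\ge(1-o(1))\Big(p^2+\frac{\beta\bar\nu^2}{2n}+(1-2\gamma)\rho p^2\Big).$$

Letting $\gamma\to0$ proves (13).

The minimum over $a$ of the right side of (13) is

$$3\Big(\frac{L\Delta\bar\nu}{2n}\Big)^{2/3}\Big(\frac{(1+\rho)^2}{4\rho}\Big)^{1/3},$$

and the last factor is at least one. With the stated $a$, the right side of (12) tends to $3(L\Delta\bar\nu/(2n))^{2/3}$ as $\rho\uparrow1$. ∎

### K. Proof of Corollary 2.2

Assumption 4 gives $F_t\le G_t/(2\mu)$. The upper bounds now follow from Theorem 1, with $\eta$ arbitrarily small, and from Lemma 4(c).

For the quadratic in Theorem 2 we have $F_t=G_t/(2\mu)$. This gives the lower bound for $\rho>1$.

For $\rho<1$, take $d=1$, $k=0$ and $f_i(x,\xi)=\mu x^2/2+\bar\nu\xi x$, with $\xi$ standard normal. Then $\mathbb E|m_t^i|^2=\beta^2\bar\nu^2$ for $t\ge0$. Theorem 1 and Lemma 4(b) give $\limsup_TL^2\mathsf D^2/T=o(\beta)$. Lemma 7 with $t_1=0$ and $K=\lceil\beta^{-2}\rceil$ then yields

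$$\liminf_T\frac{\mathsf G^2}T\ge(1-o(1))\frac{\beta\bar\nu^2}{2n}.$$

Again $F_t=G_t/(2\mu)$, which completes the proof. ∎

### L. Proof of Theorem 3

**Upper bound.** The symbol $\lesssim$ hides constants depending on the quantities listed in the theorem. By induction from Lemmas 1–3, the six tracked quantities are bounded by such constants on any fixed initial interval. Put

$$A_T=\sum_{t<T}(t+1)^2Z_t,\qquad A_T'=\sum_{t\le T}(t+1)^2D_t.$$

Multiplying Lemma 2 by $(t+2)^2$ gives

$$(t+2)^2E_{t+1}\le(t+1)^2E_t+(t+2)S_{t+1}-(t+1)S_t+(t+1)(t+2)L^2Z_t.$$

Since $E_0=S_0$, this telescopes to

$$E_T\le\frac{\bar\nu^2}{T+1}+\frac{2L^2A_T}{(T+1)^2}.\tag{14}$$

Next, multiply Lemma 1 by $t+1$ and use $t+1\le(s+1)(t-s+1)$. The resulting kernel is still summable. Young's inequality and Lemma 3(b) give

$$A_T'\lesssim1+\sum_{s<T-1}\alpha_s^2\big((s+1)^2Z_s+E_s+1\big)\lesssim1+\sum_{s<T}\alpha_s^2A_s.\tag{15}$$

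The second step uses $(s+1)^2Z_s\le A_{s+1}$, $\alpha_s\le2\alpha_{s+1}$, inequality (14), and $\sum_s\alpha_s^2<\infty$.

Let $R_t=(\sqrt{E_t/n}+L\sqrt{D_t})^2$. For large $t$, Lemma 3(c) and Assumption 4 give

$$F_{t+1}\le(1-\alpha_t\mu)F_t-\frac{\alpha_t}4V_t+\frac{\alpha_t}2R_t.\tag{16}$$

The weights $\omega_t=(t+1)^2\alpha_t$ satisfy $\omega_t/\omega_{t-1}=1+O(1/t)$. Hence $\omega_t(1-\alpha_t\mu)\le\omega_{t-1}$ for large $t$. Multiply (16) by $\omega_t$, sum, and use (14):

$$\sum_{t<T}(t+1)^2\alpha_t^2V_t\lesssim1+\sum_{t<T}\alpha_t^2(t+1+A_t)+A_T'.$$

Together with Lemma 3(a) and (15), this yields

$$A_T\lesssim T^{2/3}+\sum_{t<T}\alpha_t^2A_t.$$

The discrete Gronwall inequality gives $A_T\lesssim T^{2/3}$. Then (15) gives $A_T'\lesssim T^{1/3}$, so $D_T\lesssim T^{-5/3}$. With (14) we conclude that

$$R_t\le\frac{\bar\nu^2}{nt}+O(t^{-4/3}).$$

Put $c_0=\bar\nu^2/(2\mu n)$. By (16), there is a constant $c_1$ such that for large $t$,

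$$F_{t+1}\le(1-\alpha_t\mu)F_t+\alpha_t\mu\big(c_0t^{-1}+c_1t^{-4/3}\big).$$

The bound $F_t\le c_0t^{-1}+c_2t^{-4/3}$ passes from $t$ to $t+1$ provided

$$\alpha_t\mu(c_2-c_1)t^{-4/3}\ge c_0t^{-2}+\tfrac43c_2t^{-7/3}.$$

Since $\alpha_tt^{-4/3}$ has order $t^{-2}$, this holds for all sufficiently large $c_2$ and all $t\ge t_0$, with $t_0$ independent of $c_2$. Enlarging $c_2$ starts the induction at $t_0$.

Finally, smoothness and $G_T\le2LF_T$ give

$$\mathbb E[f(z_T^i)-f^*]\le F_T+\sqrt{2LF_T\cdot nD_T}+\frac{Ln}2D_T\le\frac{c_0}T+O(T^{-4/3}).$$

**Lower bound.** Take $d=1$, $\bar x_0=0$ and $f_i(x,\xi)=\frac\mu2(x-\theta)^2+\bar\nu\xi x$, with $\xi$ standard normal. The assumptions hold for all $|\theta|\le r$, for some fixed $r>0$.

However often it is queried, a sample reveals only $\theta-\bar\nu\xi/\mu$. An algorithm therefore estimates $\theta$ from $N=n(T+1)$ normal observations of variance $\bar\nu^2/\mu^2$.

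The van Trees inequality [14] bounds the Bayes squared error below by $1/(NI+I_0)$. Here $I=\mu^2/\bar\nu^2$ is the Fisher information of one observation, and $I_0$ is that of the prior. The prior density $r^{-1}\cos^2(\pi\theta/(2r))$ on $[-r,r]$ has $I_0=\pi^2/r^2$. The worst-case expected optimality gap is thus at least

$$\frac{\mu/2}{N\mu^2/\bar\nu^2+\pi^2/r^2}=\frac{\bar\nu^2}{2\mu nT}-O(T^{-2}).\qquad∎$$
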